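# Maximal Updates Are Not Enough: Trainable Normalization Gains Destabilize μP Beyond Constant Training Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximal Update Parameterization (μP), and its extension μP² to Sharpness Aware Minimization (SAM), are meant to make the range of stable hyperparameters independent of width. The supporting theory fixes the number of steps before the width grows. We prove that the conclusion fails without this restriction, for MLPs of any depth that end in an RMSNorm layer with a trainable gain.

In the infinite-width limit of noisy regression, the gradient norms of SGD and SAM grow doubly exponentially along a subsequence, for every learning rate $\eta$ and every perturbation radius. A small learning rate barely delays this: any fixed power of $1/\eta$ is exceeded within $O(\log(1/\eta))$ steps, with high probability. For one hidden layer of finite width $n$, every small learning rate above $n^{-1/3+o(1)}$ drives gradient descent far past its stability threshold before the outputs have moved. For gradient flow on one example, the peak sharpness is exactly $n^{1/3+o(1)}$. Training the gain at rate $\eta$ instead of $\eta n$ restores width-independent bounds.

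## 1 Introduction

Hyperparameter transfer lets one tune a narrow network and reuse the result in a wide one (Yang et al., 2022). Its most basic requirement is that learning rates which are stable at small width stay stable as the width grows. Yang and Hu (2021) derived μP for this purpose, and Haas et al. (2024) derived μP², which also scales the perturbation radius of SAM. Both analyses hold training time constant. Haas et al. name this restriction as a main obstacle to understanding when transfer occurs.

We show that the restriction cannot be removed. Consider an MLP with the output head common in Transformers:

$$
\begin{gathered}
h^1=W^1\xi+b^1,\qquad x^l=\phi(h^l),\qquad h^{l+1}=W^{l+1}x^l+b^{l+1}\quad(l<L),\\
\nu=\big(\varepsilon+|h^L|^2/n\big)^{1/2},\qquad f(\xi)=W^{L+1}(\gamma\odot h^L)/\nu\in\mathbb R .
\end{gathered}
$$

Here $L\ge1$, all hidden layers have width $n$, and $\varepsilon>0$ is fixed. The vector $\gamma\in\mathbb R^n$ is the *gain*. In μP and μP², gains and biases are treated as input weights:

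| | $W^1$ | $W^2,\dots,W^L$ | $W^{L+1}$ | $b^l$ | $\gamma$ |
|---|---|---|---|---|---|
| Initial entries | $\mathcal N(0,1)$ | $\mathcal N(0,1/n)$ | $\mathcal N(0,1/n^2)$ | $0$ | $1$ |
| Learning rate | $\eta n$ | $\eta$ | $\eta/n$ | $\eta n$ | $\eta n$ |

**Contributions.**

1. We prove a growth inequality for the infinite-width limit, valid at every depth and every step. It covers SGD, momentum, weight decay, norm clipping and SAM (Theorem 2).
2. We deduce that no width-independent learning rate and perturbation radius keep SGD or SAM stable (Theorem 3 and Corollary 4). A related conclusion holds for noiseless full-batch training (Theorem 5).
3. For $L=1$, we show that the stable range of small learning rates shrinks at least like $n^{-1/3+o(1)}$ (Theorem 6). The exponent is exact for the sharpness of gradient flow on one example (Proposition 7).
4. We show that rescaling the learning rate of the gain alone removes the instability (Proposition 8).

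## 2 Background and related work

**Hyperparameter transfer.** Hayou (2025) proves learning rate transfer for deep linear networks at a fixed number of steps. Ghosh et al. (2025) formalize transfer rates. Wen et al. (2026) obtain such rates for polynomial MLPs at a fixed horizon. Their results for growing horizons concern linear models, as do those of Sakai and Imaizumi (2026). Kalra and Barkeshli (2026) list a general proof of transfer as open. Noci et al. (2024) observe that sharpness is nearly width-independent under μP and propose this as an explanation. Our results show that neither stability nor width-independent sharpness extends to growing horizons in general.

**Normalization gains.** Lingle (2024) reports that trainable RMSNorm gains impair transfer in language models. Those experiments use Adam-type optimizers, which our theorems do not cover.

**Superlinear dynamics.** Products of three or more trainable factors are known to favor a few large coordinates (Gissin et al., 2020). Mean-field well-posedness results typically exclude this by assuming linearly growing gradients (Petit et al., 2026). Doubly exponential growth on rare events also makes Euler schemes for superlinear SDEs diverge (Hutzenthaler et al., 2011). The additional difficulty in a deep network is that each coordinate acts back on itself through the random weight matrices, with a memory of all past steps. We also use a balancedness identity of the kind found by Du et al. (2018).

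## 3 Trainable gains create runaway coordinates in wide networks

This section fixes notation and explains the mechanism informally.

Write $a=nW^{L+1}$ and $h=h^L$. For vectors in $\mathbb R^n$, let $\langle u,v\rangle=u\cdot v/n$ and $\|u\|^2=\langle u,u\rangle$. Products of vectors are coordinatewise. Equip the parameters $\theta$ with the norm

$$
\|\theta\|^2=\tfrac1n\|W^1\|_F^2+\sum_{l=2}^L\|W^l\|_F^2+\sum_{l=1}^L\|b^l\|^2+\|\gamma\|^2+\|a\|^2,
$$

and let $\nabla$ be the corresponding gradient. A batch has loss $\mathcal L=\sum_i\ell(f(\xi_i),y_i)$ and residuals $r_i=-\partial_f\ell(f(\xi_i),y_i)$. SAM in μP² is the rule

$$
\theta^+=\theta-\eta\nabla\mathcal L\big(\theta+\rho\,\nabla\mathcal L(\theta)/\|\nabla\mathcal L(\theta)\|\big).
$$

This is the variant of Haas et al. in which all layers contribute to the normalization. The case $\rho=0$ is SGD in μP.

The *sharpness* $S$ is the largest eigenvalue of the Gram matrix of the gradients $\nabla f(\xi_i)$. For the squared loss $\frac12(f-y)^2$, gradient descent on the linearized network is stable exactly when $\eta S\le2$.

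To first approximation, one coordinate of the last layer evolves as

$$
a^+\approx a+\eta r\,\gamma h,\qquad \gamma^+\approx\gamma+\eta r\,ah,\qquad h^+\approx h+\eta r\,a\gamma .
$$

With a frozen gain this system is linear. With a trainable gain it is quadratic, and a coordinate of size $X$ can run away in time $1/X$. Such a coordinate adds $X^3/n$ to the output and $X^4/n$ to the sharpness. It therefore affects the output only at size $n^{1/3}$, when the sharpness is already of order $n^{1/3}$.

After any fixed number of steps, all moments still have finite limits. Our results are therefore consistent with the fixed-time theorems of Yang and Hu and of Haas et al.

## 4 Long training in the infinite-width limit

**Assumptions.** Throughout, $\phi\in C^2$ has bounded first and second derivatives. The loss is nonnegative, and $\partial_f\ell$ is Lipschitz in $f$. Inputs satisfy $c_0\le|\xi|\le1/c_0$ for some $c_0\in(0,1]$. Constants $c,C>0$ may depend on the model, the data distribution and $\rho$, but never on $n$ or $\eta$.

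In this section, scalars denote their almost sure limits as $n\to\infty$, conditionally on the data. All proofs are in the appendix.

### 4.1 A growth inequality for every depth

**Definition 1 (Scalar-step method).** A scalar-step method performs forward and backward *passes* $s=0,1,\dots$ on inputs $\xi_{s,i}$ at parameters

$$
\theta_s=\beta_s\theta_0+\sum_{q<s}c_{s,q}\sum_i\chi_{q,i}\nabla f(\xi_{q,i};\theta_q),
$$

where $\beta_0=1$, $\beta_s\ge0$ and $c_{s+1,s}=1$. Each coefficient is a function of previously computed coordinate averages, Lipschitz near their limiting values.

SGD has $\chi=\eta r$. Momentum, weight decay, schedules and norm clipping only change the coefficients. SAM uses two passes per step, with $\chi=-\rho r/\|\nabla\mathcal L\|$ in the first and $\chi=\eta r$ in the second.

Define kernels between consecutive passes by $\Theta_s^1(j,i)=1+\xi_{s+1,j}\cdot\xi_{s,i}$ and

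$$
\Theta_s^{l+1}(j,i)=1+\langle x^l_{s+1,j},x^l_{s,i}\rangle+\beta_s\beta_{s+1}\big\langle\phi'(h^l_{s+1,j}),\phi'(h^l_{s,i})\big\rangle\,\Theta^l_s(j,i).\tag{1}
$$

Set

$$
k_{s,i}=\chi_{s,i}/\nu_{s,i},\qquad u_s=\sum_i k_{s,i}h_{s,i},\qquad \lambda_s=k_{s+1}^\top\Theta^L_s\,k_s .
$$

**Theorem 2 (Growth inequality).** For every scalar-step method and every $t\ge2$, with $D=2^{t-1}$,

$$
\|a_t\|\,\|a_{t+1}\|\ \ge\ \Bigg[\Big(\frac De\Big)^2\beta_1\|u_0\|\prod_{s=0}^{t-1}|\lambda_s|^{2^{-s}}\Bigg]^{D}.\tag{2}
$$

The factor $D^2$ grows without bound, while the exponents $2^{-s}$ are summable. If $\beta_1\|u_0\|>0$, the readout can therefore stay bounded only if $\sum_s2^{-s}\log^+(1/|\lambda_s|)=\infty$. Exponential decay of $|\lambda_s|$ is far too slow for this.

### 4.2 No learning rate or perturbation radius is stable

We first take batch size one, as in the analysis of Haas et al., and assume:

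**(P)** $\phi>0$, $\phi'\ge0$, and $1+\xi\cdot\xi'\ge c_0$ for all inputs $\xi,\xi'$.

This includes $\sigma$-gelu, softplus and sigmoid. The input condition holds for nonnegative inputs such as pixel images, and for any bounded inputs after rescaling. Let $N_s=\|\nabla\mathcal L(\theta_s)\|$ and $r_s$ be the gradient norm and the residual in pass $s$.

**Theorem 3 (Instability of μP and μP²).** Assume (P). Run SGD or SAM with batch size one, at any depth, with any $\rho\ge0$ and any data sequence.

(a) For $\eta\in(0,1]$ and $B\ge2$, some pass $s\le C\log(B/\eta)$ has $N_s>B$ or $|r_s|<1/B$.

(b) For every $\eta>0$, if no residual vanishes, then
$$\limsup_{s\to\infty}2^{-s}\log\big(N_s+1/|r_s|\big)>0 .$$

For the logistic loss, $|r|\ge e^{-|f|}/2$, so the gradients or the logits explode. For regression, label noise excludes small residuals.

**Corollary 4 (Noisy regression).** In Theorem 3, use the squared loss and i.i.d. data. Suppose that the conditional density of the label given the input is uniformly bounded.

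(a) For $\eta\le1$ and $B\ge2$, with probability at least $1-CB^{-1}\log(B/\eta)$, the gradient norm exceeds $B$ within $C\log(B/\eta)$ steps.

(b) For every $\eta>0$, almost surely there is $c'>0$ such that $N_s\ge\exp(c'2^s)$ infinitely often.

(c) Fix $\eta>0$ and let $T_n\to\infty$ arbitrarily slowly. The largest gradient norm of the width-$n$ network during its first $T_n$ steps tends to infinity almost surely.

(d) Suppose also that $L=1$, $\rho=0$, $\eta\le1$ and the labels are bounded. For $F\ge\max(C,1/\eta)$, with probability at least $1-C/F$, the output on some training input reaches absolute value $F$ within $C\log F$ steps.

Taking $B=\eta^{-100}$ in (a) gives an explosion at training time $\eta t=O(\eta\log(1/\eta))$. This time tends to zero with the learning rate.

### 4.3 Generalization to other activations and full batches

Now drop (P) and fix a finite dataset. We assume only that the readout receives a gradient at the start:

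**(N)** The infinite-width limit of $\|\nabla_a\mathcal L(\theta_0)\|$ is positive.

**Theorem 5 (Immediate sharpening).** Assume (N). At every depth and for all sufficiently small $\eta$, full-batch gradient descent satisfies

$$
\max_{t\le\lceil3\log_2(1/\eta)\rceil}S_t\ \ge\ \frac{c}{\eta\log(1/\eta)} .
$$

This applies to tanh and GELU as well. As $\eta\to0$, the sharpness is unbounded on every interval of training time that starts at zero.

## 5 The stable learning rate shrinks polynomially with width

Section 4 does not say how wide the network must be. For one hidden layer, polynomial width suffices. The inputs may be the features of any frozen network.

**Theorem 6 (Finite-width instability).** Let $L=1$ and assume (N). Fix $\omega\in(0,1)$ and $B\ge1$. There are constants $c,C$ such that the following holds for all $\Lambda\ge C$ and $n\ge\Lambda^{3+\omega}$, with probability at least $1-\Lambda^{-c}$.

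For every $\eta\in(0,B/\Lambda]$, the first step $t_*$ at which full-batch gradient descent has sharpness at least $\Lambda$ satisfies

$$
\eta t_*\le\frac C{\sqrt{\log\Lambda}},\qquad \max_{t<t_*}\max_i|f_t(\xi_i)|\le\frac C{\sqrt{\log\Lambda}} .
$$

Gradient flow also reaches sharpness $\Lambda$ by time $C/\sqrt{\log\Lambda}$.

Apply the theorem with $2B$ and take a union bound over dyadic $\Lambda\in[B/\eta,2B/\eta]$. For small $\eta_0$, with probability at least $1-C\eta_0^c$, *every* learning rate in

$$
\big[\,Cn^{-1/(3+\omega)},\ \eta_0\,\big]
$$

reaches $\eta S\ge B$, while the outputs are near zero at all earlier steps. The stability threshold $2$ is thus exceeded by an arbitrary factor.

**Proposition 7 (Exact exponent and loss of feature learning).** Let $L=1$. Run gradient flow on the squared loss of one example with $y\ne0$. Then, with probability tending to one, the loss converges to zero. Moreover, in probability,

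$$
\frac{\log\sup_tS_t}{\log n}\to\frac13,\qquad \sup_t\|\theta_t-\theta_0\|\to0 .
$$

In this example μP fits the label with a vanishing root mean square change of the features.

**Proposition 8 (A stable scaling for the gain).** Give $\gamma$ the learning rate $\eta$ instead of $\eta n$. Equivalently, replace $\|\gamma\|^2$ by $|\gamma|^2$ in the parameter norm. At every depth, with probability tending to one,

$$
\|\nabla f(\xi;\theta)\|\le C(1+\|\theta-\theta_0\|)^{L+1}\quad\text{for all }\theta\text{ and all inputs }\xi.
$$

Consequently, if $\partial_f\ell(0,y)$ is bounded over the labels, SGD and SAM have gradient norms at most $C$ for $c/\eta$ steps. Gradient flow on a finite dataset satisfies $S_t\le C(1+t)^{L+1}$ for all $t$.

The cost is that the gain no longer receives maximal updates.

## 6 Future work

Our results concern stability. They do not locate the learning rate that minimizes the final loss, and they do not exclude recovery of a finite network after an instability. The polynomial rate in the width is proved only for $L=1$, and the deep results may require very large widths. Coordinatewise optimizers such as Adam fall outside Definition 1, and we do not treat residual or attention layers. Transfer over long horizons for deep networks without trainable gains remains open, as does the transfer in standard parameterization observed by Haas et al.

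## References

- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS.
- N. Ghosh, D. Wu, A. Bietti (2025). Understanding the mechanisms of fast hyperparameter transfer. arXiv:2512.22768.
- D. Gissin, S. Shalev-Shwartz, A. Daniely (2020). The implicit bias of depth: how incremental learning drives generalization. ICLR.
- M. Haas, J. Xu, V. Cevher, L. C. Vankadara (2024). μP²: Effective sharpness aware minimization requires layerwise perturbation scaling. NeurIPS.
- S. Hayou (2025). A proof of learning rate transfer under μP. arXiv:2511.01734.
- M. Hutzenthaler, A. Jentzen, P. Kloeden (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. Proc. R. Soc. A 467.
- D. S. Kalra, M. Barkeshli (2026). Quantifying hyperparameter transfer and the importance of embedding layer learning rate. arXiv:2605.21486.
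- L. Lingle (2024). A large-scale exploration of μ-transfer. arXiv:2404.05728.
- L. Noci, A. Meterez, T. Hofmann, A. Orvieto (2024). Super consistency of neural network landscapes and learning rate transfer. NeurIPS.
- R. Petit, C. Poon, G. Peyré (2026). On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
- M. Sakai, M. Imaizumi (2026). Fast learning rate transfer in shallow linear networks at growing training horizons. arXiv:2609.35029.
- G. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
- G. Yang (2020). Tensor Programs III: Neural matrix laws. arXiv:2009.10685.
- G. Yang, E. Hu (2021). Tensor Programs IV: Feature learning in infinite-width neural networks. ICML.
- G. Yang et al. (2022). Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.

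## Appendix A. Proof of the infinite-width results

### A.1 Tensor Program formulation

We use the following result (Yang, 2020, Theorem E.15; see also Yang and Hu, 2021).

**Master Theorem.** Consider a finite program that starts from independent matrices with i.i.d. $\mathcal N(0,1/n)$ entries and vectors with i.i.d. Gaussian coordinates. It may multiply by these matrices and their transposes, apply pseudo-Lipschitz coordinatewise maps with scalar arguments, and take coordinate averages. Then each average converges almost surely to the corresponding expectation of random variables $Z^v$, defined recursively. Coordinatewise maps act on the $Z^v$ with the limiting scalars, and

$$
Z^{Wx}=\hat Z^{Wx}+\sum_{y}Z^y\;\mathbb E\,\frac{\partial Z^x}{\partial\hat Z^{W^\top y}} .
$$

The sum runs over earlier products $W^\top y$, and the same rule holds with $W$ and $W^\top$ exchanged. The variables $\hat Z$ are jointly centered Gaussian and independent of the initial vectors. Derivatives are taken in the expression for $Z^x$ obtained by unwinding the recursion.

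Put $\delta^l=n\,\partial f/\partial h^l$. Then

$$
\delta^L=\frac{a\gamma}\nu-\frac{fh}{\nu^2},\qquad \delta^l=\phi'(h^l)\,(W^{l+1})^\top\delta^{l+1},
$$

$$
\nabla_af=\frac{\gamma h}\nu,\quad \nabla_\gamma f=\frac{ah}\nu,\quad \nabla_{b^l}f=\delta^l,\quad \nabla_{W^1}f=\delta^1\xi^\top,\quad \nabla_{W^l}f=\frac{\delta^l(x^{l-1})^\top}n .\tag{3}
$$

Substituting (3) into Definition 1 turns finitely many passes into a program. A coefficient that is Lipschitz only near its limiting argument can be replaced by a globally Lipschitz function that agrees with it there. Almost surely this changes nothing for large $n$. In Sections A.2 and A.3 we write $v$ for $Z^v$.

Almost surely, the initial hidden matrices have operator norm at most $3$ for large $n$. With $R=\|\theta-\theta_0\|$, induction over the layers gives

$$
\sqrt\varepsilon\le\nu\le C(1+R)^L,\qquad\text{and}\qquad \|h^l(\theta)-h^l(\theta_0)\|\le CR\ \text{ if }R\le1.\tag{4}
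$$

These bounds pass to the limit.

### A.2 The infinite-width limit

The next lemma extends the first-step recursion of Yang and Hu (2021) to arbitrary passes.

**Lemma A.1 (Coefficient of the latest pass).** There are centered Gaussian variables $G^l_{t,j}$, jointly independent of $a_0$, and deterministic numbers $m^l$ such that

$$
h^l_{t,j}=G^l_{t,j}+\sum_{s<t}\sum_i m^l_{t,j;s,i}\,\delta^l_{s,i},\qquad m^l_{s+1,j;s,i}=\chi_{s,i}\,\Theta^l_s(j,i).
$$

*Proof.* For $l=1$ this follows from (3). Assume it for layer $l<L$. By (3), layer $l+1$ satisfies

$$
h^{l+1}_{t,j}=\beta_tW_0^{l+1}x^l_{t,j}+\sum_{s<t}c_{t,s}\sum_i\chi_{s,i}\big(1+\langle x^l_{s,i},x^l_{t,j}\rangle\big)\delta^{l+1}_{s,i}.
$$

Let $Y_{s,i}$ be the Gaussian part of $(W_0^{l+1})^\top\delta^{l+1}_{s,i}$. The Master Theorem replaces the first term by a Gaussian plus

$$
\beta_t\sum_{s<t}\sum_i\delta^{l+1}_{s,i}\;\mathbb E\big[\partial x^l_{t,j}/\partial Y_{s,i}\big].
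$$

This gives the stated form.

Similarly, $\delta^l_{s,i}$ equals $\phi'(h^l_{s,i})$ times the sum of $\beta_sY_{s,i}$ and a deterministic linear combination of the $x^l_{q,\cdot}$ with $q\le s$. These activations are computed before $Y_{s,i}$. Hence $\delta^l_{s,i}$ is the only term in the formula for $h^l_{s+1,j}$ whose expression contains $Y_{s,i}$, and

$$
\frac{\partial x^l_{s+1,j}}{\partial Y_{s,i}}=\phi'(h^l_{s+1,j})\,\chi_{s,i}\,\Theta^l_s(j,i)\,\beta_s\,\phi'(h^l_{s,i}).
$$

Taking expectations and using $c_{s+1,s}=1$ yields (1). ∎

We will need no bound on the other coefficients $m^l$.

### A.3 Proof of Theorem 2

Condition on all $G^L_{t,j}$. The variable $a_0$ remains standard Gaussian. By (3),

$$
a_t=\beta_ta_0+\sum_{s<t}c_{t,s}\,\gamma_su_s,\qquad \gamma_t=\beta_t+\sum_{s<t}c_{t,s}\,a_su_s .
$$

Together with Lemma A.1 and the formula for $\delta^L$, this shows that $a_t$, $\gamma_t$ and $h_{t,j}$ are polynomials in $a_0$. By induction, their degrees are at most $2^{t-1}$ for $t\ge1$.

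Let $A_t,\Gamma_t,U_t$ be the coefficients of $a_0^{2^{t-1}}$ in $a_t,\gamma_t,u_t$. Since $\gamma_0=1$ and $h_0$ does not involve $a_0$,

$$
A_1=\beta_1,\qquad \Gamma_1=u_0,\qquad U_1=\lambda_0 .
$$

For $t\ge1$, only a product of two variables from pass $t$ can have degree $2^t$. Terms from earlier passes have degree at most $2^{t-1}$, and so does the term $fh/\nu^2$ in $\delta^L_t$. Therefore

$$
A_{t+1}=\Gamma_tU_t,\qquad \Gamma_{t+1}=A_tU_t,\qquad U_{t+1}=\lambda_tA_t\Gamma_t .\tag{5}
$$

The product $P_t=A_t\Gamma_tU_t$ satisfies $P_{t+1}=\lambda_tP_t^2$. With $D=2^{t-1}$, it follows that

$$
A_tA_{t+1}=P_t=(\beta_1u_0)^D\prod_{s<t}\lambda_s^{D2^{-s}} .
$$

If a polynomial $p$ has degree at most $D$ and its coefficient of degree $D$ is $A$, then $\mathbb E\,p(a_0)^2\ge A^2D!$. This follows by projecting on the $D$-th Hermite polynomial. Apply it conditionally to $a_t$ and $a_{t+1}$, and use Cauchy–Schwarz:

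$$
\|a_t\|\,\|a_{t+1}\|\ge\sqrt{D!\,(2D)!}\;\mathbb E|P_t| .
$$

The variable $u_0$ is centered Gaussian and $D$ is even, so $\mathbb E|u_0|^D=\|u_0\|^D(D-1)!!$. Stirling's bounds give $(D-1)!!\ge(D/e)^{D/2}$ and $\sqrt{D!(2D)!}\ge(D/e)^{3D/2}$. This proves (2). ∎

### A.4 Proof of Theorem 3

Under (P), recursion (1) gives $\Theta_s^L\ge c_0$. Thus $|\lambda_s|\ge c_0|k_sk_{s+1}|$. Also $\|h_0\|\ge c$, so $\|u_0\|\ge c|k_0|$.

We first check that the normalization in SAM is well defined as long as no residual vanishes. At pass $0$, $\gamma_0h_0\ne0$. Suppose that all coefficients $\chi_q$ with $q<s$ are nonzero, where $s\ge2$. Then $P_{s-1}\ne0$ almost surely. The top coefficients of $\gamma_s$ and $h_s$ are $A_{s-1}U_{s-1}$ and $\Theta^L_{s-1}k_{s-1}A_{s-1}\Gamma_{s-1}$, and both are nonzero. Hence $\|\nabla_af\|>0$ in pass $s$, and Definition 1 applies by induction.

Suppose that $r_0,\dots,r_t$ are nonzero, and set

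$$
B_s=2+\max_{q\le s}\big(N_q+1/|r_q|\big),\qquad E=\log(\eta+1/\eta).
$$

Both $\theta_s$ and $\theta_{s+1}$ lie within $\rho+\eta(s+1)B_s$ of $\theta_0$. A descent pass has $|\chi_s|\ge\eta/B_s$. An ascent pass, which occurs only if $\rho>0$, has $|\chi_s|\ge\rho/B_s^2$. By (4),

$$
-\log|k_s|\le C\big(E+\log(s+1)+\log B_s\big).
$$

The same expression with $s=t$ bounds $\log(\|a_t\|\|a_{t+1}\|)$ from above. Take logarithms in (2) and divide by $D$. Since $\log D=(t-1)\log2$, we obtain

$$
t\le C\Big(E+\sum_{s\le t}2^{-s}\log B_s\Big).\tag{6}
$$

If $N_s\le B$ and $|r_s|\ge1/B$ for all $s\le t$, then (6) gives $t\le C\log(B/\eta)$. This proves (a).

If (b) failed, we would have $\log B_s=o(2^s)$. The right side of (6) would then be $o(t)$, a contradiction. ∎

### A.5 Proof of Corollary 4

Condition on the past and on the current input. The unperturbed output is then fixed. The perturbation depends on the label only through the sign of the residual, so the perturbed output takes one of two fixed values. The density bound gives $\mathbb P(|r_s|<x)\le Cx$ for every pass.

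Part (a) follows from Theorem 3(a) and a union bound. By Borel–Cantelli, almost surely no residual vanishes and $|r_s|\ge e^{-s}$ for large $s$. Theorem 3(b) then gives (b). Part (c) follows from (b) and convergence at each fixed pass.

For (d), let $t$ be the first step at which $|f(\xi_t)|\ge F$ or $K:=\|\nabla f(\xi_t)\|^2\ge F^{20}$. Earlier gradient norms are at most $2F^{11}$. By (a) with $B=F^{20}$, we have $t\le C\log F$ with probability at least $1-C/F$.

It remains to treat the case $|f(\xi_t)|<F$. The step $t$ is determined before its label is drawn. Its residual $r$ therefore has bounded conditional density, and it lies in $I=[-2F,2F]$.

Let $f^+$ and $\nu^+$ be the values on $\xi_t$ after this step. For $L=1$, the function $p(r)=\nu^+f^+=\langle a^+\gamma^+,h^+\rangle$ is a polynomial of degree at most three. By (3), $|\nu^+-\nu|\le C\eta|r|\sqrt K$. Hence

$$
p'(0)\ge\eta\big(\nu K-CF\sqrt K\big)\ge\eta\nu K/2 .
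$$

Equivalence of norms on cubics gives $\sup_I|p|\ge cF\eta\nu K$. The Remez inequality for cubics states that the subset of $I$ where $|p|\le x\sup_I|p|$ has length at most $4x^{1/3}|I|$. Take $x=F^{-6}$. Outside an event of probability $C/F$,

$$
|f^+|\ge\frac{cF^{-5}\eta\nu K}{\nu+C\eta F\sqrt K}\ge cF^{-5}\min\big(\eta K,\sqrt K/F\big)\ge cF^4\ge F .\qquad∎
$$

### A.6 Proof of Theorem 5

Let $T=\lceil3\log_2(1/\eta)\rceil$. Suppose that $S_t\le Q^2:=\alpha/(\eta T)$ for all $t\le T$, where $\alpha$ is a small constant. Write $R_t=\|\theta_t-\theta_0\|$. On each input,

$$
f=\langle\gamma-1,\nabla_\gamma f\rangle+\langle a,h\rangle/\nu .
$$

The last term vanishes at initialization. By (4), $|f_t|\le R_t(Q+C)$ whenever $R_t\le1$ and $t\le T$.

If all outputs before step $t$ are at most $1$ in absolute value, then $R_t\le C\eta TQ=C\sqrt{\alpha\eta T}$. Induction therefore gives, as $\eta\to0$,

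$$
R_t=o(1)\quad(t\le T+1),\qquad |f_t|\le C\alpha+o(1)\quad(t\le T).
$$

Put $\bar k=k_0/\eta$, and let $\bar\Theta$ be the kernel (1) with both passes at $\theta_0$. Then $k_s=\eta(\bar k+O(\alpha)+o(1))$ and $\Theta^L_s=\bar\Theta+o(1)$.

By the Schur product theorem, $\bar\Theta$ dominates the covariance matrix of $(h_{0,i})_i$. Thus $\bar k^\top\bar\Theta\bar k\ge\|\nabla_a\mathcal L(\theta_0)\|^2>0$. For small $\alpha$, we get $\lambda_s\ge c\eta^2$ for $s<T$. Also $\|u_0\|\ge c\eta$.

Now (2) gives $\|a_T\|\|a_{T+1}\|\ge(cD^2\eta^5)^D$ with $D\ge\eta^{-3}/2$. This tends to infinity, contradicting $R_T+R_{T+1}=o(1)$. ∎

## Appendix B. Proof of the finite-width results

### B.1 Proof of Theorem 6

Let $\bar\xi_i=(\xi_i,1)$. Describe one neuron by $\vartheta=(a,\gamma,w)$, where $w$ contains its input weights and its bias. By (3),

$$
a^+=a+\eta\gamma\,w\cdot v_t,\qquad \gamma^+=\gamma+\eta a\,w\cdot v_t,\qquad w^+=w+\eta(a\gamma v_t-J_tw),\tag{7}
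$$

where

$$
v_t=\sum_i\frac{r_i\bar\xi_i}{\nu_i},\qquad J_t=\sum_i\frac{r_if_i\,\bar\xi_i\bar\xi_i^\top}{\nu_i^2}.
$$

Initially $\vartheta_0=\zeta+(0,1,0)$. Here $\zeta$ is standard Gaussian on the subspace $\mathcal E$ where the gain and the bias vanish.

Let $v$ be the value of $v_t$ at $f=0$ and $\nu_i=\bar\nu_i:=(\varepsilon+|\xi_i|^2)^{1/2}$. By (N), the input-weight component of $v$ is nonzero. Write $z=w\cdot v/|v|$.

**Step 1: a reference equation.** Consider

$$
\dot a=|v|\gamma z,\qquad \dot\gamma=|v|az,\qquad \dot w=a\gamma v .\tag{8}
$$

Let $\tau(\zeta)$ be its blow-up time from $\zeta$. By homogeneity, $\tau(x\zeta)=\tau(\zeta)/x$ for $x>0$.

Let $\tau_*$ be the infimum of $\tau$ over the unit ball of $\mathcal E$. It is positive because the field has quadratic growth. It is finite because a solution with $a,z>0$ and $\gamma=0$ immediately has three positive entries, whose minimum $\mu$ satisfies $\dot\mu\ge|v|\mu^2$.

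Equation (8) conserves $a^2-\gamma^2$, $z^2-\gamma^2$ and the component of $w$ orthogonal to $v$. At any blow-up, $|a|$, $|\gamma|$ and $|z|$ therefore all diverge, $|z|/|w|\to1$, and eventually $a\gamma z>0$.

Make the following choices in order.

- Choose $\kappa>0$ with $(3+\omega/2)(1+2\kappa)^2<3+3\omega/4$.
- Choose $\zeta_*\in\mathcal E$ with $|\zeta_*|\le1+\kappa$ and $\tau(\zeta_*)<\tau_*$. This is possible by scaling.
- Fix $\tau_1\in(\tau(\zeta_*),\tau_*)$ and $H>16/\big(|v|(\tau_1-\tau(\zeta_*))\big)$.
- Choose $\tau_0<\tau(\zeta_*)$ and a closed ball $\mathcal U\subset\mathcal E$ around $\zeta_*$, of radius at most $\kappa$, such that all solutions from $\mathcal U$ satisfy at time $\tau_0$

$$
\min(|a|,|\gamma|,|z|)>H,\qquad a\gamma z>0,\qquad |z|>\tfrac34|w| .\tag{9}
$$

**Step 2: the initialization.** Put $M^2=(6+\omega)\log\Lambda$. Call a neuron a *tail neuron* if $|\zeta|>M$, and a *seed* if $\zeta\in M\mathcal U$. These events have probabilities $\Lambda^{-3-\omega/2+o(1)}$ and at least $\Lambda^{-3-3\omega/4}$, respectively.

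Let $\mathbb E_n$ denote the average over neurons. Markov's and Chebyshev's inequalities show that, with probability at least $1-\Lambda^{-c}$:

- the fraction $p$ of tail neurons is at most $\Lambda^{-3-\omega/4}$;
- the fraction of seeds is at least $\Lambda^{-4}$;
- $\mathbb E_n|\vartheta_0|^4\le C$ and $\mathbb E_n[|\vartheta_0|^3\mathbf 1_{\rm tail}]\le1/M$;
- $|f_0|+|\nu_0-\bar\nu|\le1/M$.

This event does not depend on $\eta$, and the rest of the proof is deterministic.

Call step $t$ *calm* if $|f_t|+|\nu_t-\bar\nu|\le M^{-1/2}$. At a calm step, $|v_t-v|+\|J_t\|\le CM^{-1/2}$. Along calm steps, $\vartheta/M$ follows an Euler scheme for (8) with step size $\eta M\le BM/\Lambda$. Its initial offset is $1/M$, and the error in its vector field is $O(M^{-1/2})$ on bounded sets.

By Grönwall's inequality, this scheme converges to (8) as $\Lambda\to\infty$. The convergence is uniform on $[0,\tau_1]$ from the unit ball, and on $[0,\tau_0]$ from $\mathcal U$.

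**Step 3: all steps $t<t_*$ with $\eta t\le\tau_1/M$ are calm.** Assume that the earlier steps are calm.

A non-tail neuron satisfies $|\vartheta_s|\le CM$ for $s\le t$, by Step 2. Then (7) gives first $|\vartheta_s|\le C|\vartheta_0|$, and next $|\vartheta_t-\vartheta_0|\le C|\vartheta_0|^2/M$. The total contribution of these neurons to $\nu_if_i$ and to $\nu_i^2$ has thus changed by $O(1/M)$.

For the tail, note that $\nu_{t,i}\le\nu_{t-1,i}+C\eta\sqrt\Lambda\le C$. Since $S_t<\Lambda$, formula (3) gives

$$
\|\gamma h_i\|+\|ah_i\|\le C\sqrt\Lambda,\qquad \|a\gamma\|\le C\sqrt\Lambda+|f_i| .\tag{10}
$$

Use $|a\gamma h|^2=|a\gamma|\,|\gamma h|\,|ah|$ and Hölder's inequality:

$$
\mathbb E_n\big[|a\gamma h_i|\mathbf 1_{\rm tail}\big]\le\big(\|a\gamma\|\|\gamma h_i\|\|ah_i\|\big)^{1/2}p^{1/4}\le C\Lambda^{-\omega/16}(1+|f_i|)^{1/2}.
$$

It follows that $|f_t|\le C/M$.

To control $\nu_t$, observe that $|w|^2$, $a^2$ and $\gamma^2$ all have the increment $2\eta a\gamma\,w\cdot v_s$ in (7), apart from the $J_s$ term and the squared steps. Subtract these identities and use $\min(a^2,\gamma^2)\le|a\gamma|$:

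$$
|w_t|^2\le|a_t\gamma_t|+|w_0|^2+\sum_{s<t}\big(C\eta|w_s|^2+|w_{s+1}-w_s|^2\big).
$$

Moreover, $\mathbb E_n|w_{s+1}-w_s|^2\le C\eta^2\Lambda$. Thus $V_t=\mathbb E_n[|w_t|^2\mathbf 1_{\rm tail}]$ obeys

$$
V_t\le C\sqrt{\Lambda p}+\frac1M+\frac{CB\tau_1}M+C\eta\sum_{s<t}V_s .
$$

The same inequality holds at earlier steps, so $V_t\le C/M$. Altogether $|f_t|+|\nu_t-\bar\nu|\le C/M$, which closes the induction.

**Step 4: the seeds run away.** Suppose that $\eta t_*>\tau_1/M$. Then all steps up to time $\tau_1/M$ are calm. At step $\lfloor\tau_0/(\eta M)\rfloor$, every seed satisfies (9) with $HM$ in place of $H$. Rule (7) is unchanged when two of $a,\gamma,w$ change sign, so we may take $a,\gamma,z>0$.

Put $\alpha=CM^{-1/2}$. As long as $z\ge|w|/2$, we have $w\cdot v_t\ge|v|z/2$ and

$$
z^+\ge(1-2\alpha\eta)z+(1-\alpha)\eta|v|a\gamma,\qquad |w^+|\le(1+\alpha\eta)|w|+(1+\alpha)\eta|v|a\gamma .
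$$

Hence $z^+/|w^+|\ge\min\{(1-3\alpha\eta)z/|w|,\ 1-2\alpha\}$. The ratio starts above $3/4$, so it stays above $1/2$ until time $\tau_1/M$. The minimum $\mu=\min(a,\gamma,z)$ consequently satisfies

$$
\mu^+\ge\mu+\eta|v|\mu^2/4 .
$$

Doubling from level $\mu$ takes at most $1+4/(\eta|v|\mu)$ steps. Every seed therefore reaches $\mu\ge\Lambda^2$ within additional time

$$
\frac8{|v|HM}+\eta(2\log_2\Lambda+1)<\frac{\tau_1-\tau_0}M .
$$

Then $\|a\gamma\|^2\ge\Lambda^{-4}\Lambda^8$, contradicting (10). Hence $\eta t_*\le\tau_1/M$. The bound on the outputs was proved in Step 3.

Gradient flow exists for all times because $\|\theta_t-\theta_0\|^2\le t\,\mathcal L(\theta_0)$. The claim for it follows by letting $\eta\to0$ at fixed $n$. ∎

### B.2 Proof of Proposition 7

By symmetry, take $y>0$. With probability tending to one, $|f_0|<y$. Since $\dot r=-Sr$, the residual is positive and nonincreasing, and $|f|\le y$.

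Change time by $d\varsigma=(r/\nu)\,dt$. With $q=1+|\xi|^2$ and $\psi=qf/\nu$, each coordinate satisfies

$$
a'=\gamma h,\qquad \gamma'=ah,\qquad h'=qa\gamma-\psi h,\qquad |\psi|\le C .
$$

For every large constant $A$, with probability tending to one, some coordinate has $a_0,h_0\ge A$. At $\varsigma=1/A$, all three of its entries would exceed $cA$. Their minimum obeys $\mu'\ge\mu^2-C\mu$, so it would blow up by $\varsigma=C/A$.

The total new time $\varsigma_\infty$ cannot exceed this blow-up time, because the flow exists for all $t$. Hence $\varsigma_\infty\to0$ in probability. Assume from now on that $\varsigma_\infty\le1$.

For one coordinate, put $P=a\gamma h$, $X=|a|+|\gamma|+|h|$ and $I=\int_0^\varsigma\max(P,0)$. Since $P'\ge-\psi P$, we have $P\ge-CX_0^3$. The identities

$$
(a^2)'=(\gamma^2)'=2P,\qquad (h^2)'=2qP-2\psi h^2
$$

place each of $a^2,\gamma^2,h^2$ between $cI-CX_0^3$ and $C(I+X_0^3)$. Distinguishing whether $I$ exceeds a large multiple of $X_0^3$ gives $X^3\le C(|P|+X_0^{9/2})$.

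Now $\mathbb E_nP=\nu f$, so $\mathbb E_n|P|\le\nu y+C$. Also $\nu\le C+(\mathbb E_nX^3)^{1/3}$. Together these imply $\mathbb E_nX^3\le C$ and $\nu\le C$. Therefore

$$
S\le C(1+\mathbb E_nX^4)\le C\big(1+\max X\cdot\mathbb E_nX^3\big)\le Cn^{1/3}.
$$

Theorem 6, with arbitrarily small $\omega$, gives the matching lower bound on the exponent.

Finally, $\int_0^\infty r\,dt\le C\varsigma_\infty$, so $r\to0$. The length of the trajectory satisfies

$$
\int_0^\infty r\sqrt S\,dt\le\Big(\int_0^\infty r\,dt\Big)^{1/2}\Big(\int_0^\infty rS\,dt\Big)^{1/2}\le\sqrt{C\varsigma_\infty r_0}\to0 .\qquad∎
$$

### B.3 Proof of Proposition 8

Let $R=\|\theta-\theta_0\|$ in the new norm. Then $\max_k|\gamma_k|\le1+R$, so $\|\nabla_af\|\le1+R$. The gradient for the gain is now $ah/(n\nu)$. Its Euclidean norm is at most its $\ell^1$ norm, which is at most $\|a\|\le C+R$.

Next, $|f|\le\|a\gamma\|\le C(1+R)^2$, and thus $\|\delta^L\|\le C(1+R)^2$. Induction over the layers gives

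$$
\|\delta^l\|\le C(1+R)^{L-l+2},\qquad \|x^{l-1}\|\le C(1+R)^{l-1}.
$$

By (3), this proves the gradient bound.

On the ball $R\le1+\rho$, the loss gradient is bounded by a constant. SGD and SAM therefore need at least $c/\eta$ steps to leave the ball $R\le1$. For gradient flow, $R_t^2\le t\,\mathcal L(\theta_0)$ gives $S_t\le C(1+t)^{L+1}$. ∎
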